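# Consistent Inference from Noisy, Discretely Observed Functional Data: A Characterization with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent continuous random curves are observed at finitely many times that become dense. The measurement errors are independent of the curves and times, and have a known density whose characteristic function is non-zero on a dense set. For an arbitrary model, we determine exactly which functionals of the law can be estimated consistently, and which hypotheses can be tested, by one procedure valid throughout a class of designs. Three classes are treated: times that may depend on the curves, times independent of the curves, and uniformly distributed times. The three criteria are topological. They differ in general, while those for estimation coincide on σ-compact models. Without errors, they hold for procedures that are continuous in the observed values. We apply the results to the mean, to data depth and to testing.

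**Keywords:** consistency, data depth, discernibility, functional data, informative observation times

**MSC:** 62G20, 62G05, 62G10

## 1. Introduction: Reconstructed Curves and Their Limits

A random curve is recorded at finitely many time points. The usual practice is to reconstruct each curve from its record and then to treat the reconstructions as data. Nagy et al. (2016) justified this without smoothness assumptions. They showed that the empirical measure of linearly interpolated curves converges weakly to the true law as the observation points become dense. Every weakly continuous functional can therefore be estimated. Nagy and Ferraty (2019) extended the approach to noisy observations.

Many objects of interest are not weakly continuous. They include the mean of unbounded curves, the common functional depths, and the truth value of a hypothesis. Nagy et al. (2016) gave five examples in which estimators of the mean or of a depth fail, and named testing as a topic for further work. Such examples leave open whether the estimator is at fault, or whether the information is absent from the data.

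We answer this question for all models and all functionals with values in a separable metric space. The answer depends on how the observation times arise. We distinguish **arbitrary** designs (A), which may depend on the curves, **independent** designs (I), and **uniform** random designs (U). To these classes we attach three topologies on the laws of curves, built respectively from the functionals

$$\mathrm E\sup_t g(t,X(t)),\qquad \sup_t \mathrm E\,g(t,X(t)),\qquad \int \mathrm E\,g(t,X(t))\,dt .$$

Suppose the errors satisfy condition (N) below. Then a functional has an estimator that is consistent throughout a class if and only if its preimages of open sets are $F_\sigma$ in the corresponding topology. The necessity part covers all measurable estimators, however fast the grids are refined. The table lists some consequences for real-valued continuous curves. Depths are evaluated at a fixed curve.

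| Can be estimated or tested | A | I | U |
|---|---|---|---|
| The law itself; halfregion depth; monotonicity of paths | yes | yes | yes |
| The mean function, if $\mathrm E\lvert X(t)\rvert$ is continuous; infimal depth; zero mean of bounded curves | no | yes | yes |
| Integrated depth; Gaussianity; dimension at most $d$ | no | no | yes |
| $\mathrm EX(t_0)$, if only $\sup_t\mathrm E\lvert X(t)\rvert\le1$ is known | no | no | no |

Existing theory for discretely observed curves mostly concerns particular targets under smoothness conditions; see Cai and Yuan (2011), Zhang and Wang (2016) and Zhu and Wang (2022). Dependence between times and curves is usually handled through a model for the times (Sang et al., 2022; Xu et al., 2022).

General criteria for consistency are known for identically distributed observations. They begin with Le Cam and Schwartz (1960). The closest result is that of Dembo and Peres (1994): hypotheses lying in disjoint $F_\sigma$ sets of the weak topology can be told apart, and the converse holds under an integrability condition on densities. Genin and Kelly (2017) and Boeken et al. (2026) give related criteria under finite precision. In our setting the law of the data depends on a design that changes from curve to curve and may be adversarial. The weak topology then gives the wrong answer, and two of its replacements are not Hausdorff.

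Our proofs borrow one-sided inference from Donoho (1988) and identification by enumeration from Gold (1967). The category argument is related to the locking sequences of Blum and Blum (1975) and to Saint Raymond (2007). See also de Brecht and Yamamoto (2010) for non-Hausdorff topologies in learning theory.

Section 2 contains the characterization. It is applied to the mean in Section 3, to depth in Section 4 and to testing in Section 5. The longer proofs are collected in the Appendix.

## 2. Estimable Functionals of Discretely Observed Curves

Let $\mathcal C$ be the space of continuous functions $[0,1]\to\mathbb R^K$ with the uniform norm $\|\cdot\|$. Let $\mathfrak P$ be the set of Borel probability measures on $\mathcal C$, and $\tau_w$ its weak topology. A *model* is any non-empty set $\mathcal P\subset\mathfrak P$.

The curves $X_1,X_2,\dots$ are independent with law $P$. The *record* of $X_n$ consists of the pairs $(T_{j,n},Y_{j,n})$, where

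$$Y_{j,n}=X_n(T_{j,n})+\varepsilon_{j,n},\qquad j=1,\dots,m_n .$$

Unless stated otherwise, we assume the following.

**(N)** The errors are independent and identically distributed, and independent of all curves, all times and all $m_n$. They have a known density whose characteristic function is non-zero on a dense subset of $\mathbb R^K$.

Gaussian, Laplace and uniform errors of any scale qualify. Let $\nu(n)$ be the length of the longest subinterval of $[0,1]$ containing no observation time of $X_n$, and consider the condition

$$\nu(n)\to0\quad\text{almost surely.}\tag{D}$$

The three classes of designs are these.

- **Class A** contains all arrays satisfying (D). The times and their numbers may depend on the curves in any way.
- **Class I** contains the arrays satisfying (D) that are independent of the curves, including the deterministic ones.
- **Class U** contains the arrays of independent uniform variables on $[0,1]$, independent of the curves, with non-random $m_n\to\infty$.

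The symbol $*$ stands for A, I or U. An estimator or a test is a sequence of Borel functions of the first $n$ records, possibly randomized.

For the necessity statements, much smaller classes suffice. Fix any integers $m_n\to\infty$ and any numbers $0<\eta_n<1/m_n$, and put

$$Q_n=\prod_{j=1}^{m_n}\,[\,j/m_n-\eta_n,\ j/m_n\,].$$

A *reference design* of class A or I is a design of that class in which the $n$th vector of times $T_n$ lies in $Q_n$ and the pairs $(X_n,T_n)$ are independent. These are arbitrarily small perturbations of arbitrarily fine regular grids. The reference design of class U is the one with the chosen $m_n$.

For $t\in[0,1]^r$ write $X(t)=(X(t_1),\dots,X(t_r))$. For a function $g$ on $[0,1]^r\times\mathbb R^{Kr}$ and $X\sim P$, set

$$\Phi^A_g(P)=\mathrm E\sup_t g(t,X(t)),\quad \Phi^I_g(P)=\sup_t\mathrm E\,g(t,X(t)),\quad \Phi^U_g(P)=\int_{[0,1]^r}\mathrm E\,g(t,X(t))\,dt .$$

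**Definition.** The topology $\tau_*$ is the coarsest topology on $\mathfrak P$ in which $\Phi^*_g$ is lower semicontinuous for all $r$ and all bounded continuous $g$.

Thus $P_k\to P$ in $\tau_*$ means that $\liminf_k\Phi^*_g(P_k)\ge\Phi^*_g(P)$ for all such $g$. Informally, data from $P_k$ can imitate data from $P$ under a suitable design.

**Lemma 1.**

(i) *The topology $\tau_*$ has a countable base. The map $\Phi_g^*$ is $\tau_*$-lower semicontinuous whenever $g$ is lower semicontinuous and bounded below.*

(ii) *We have $\tau_A\subset\tau_I\subset\tau_U\subset\tau_w$. Every $\tau_*$-open set is $F_\sigma$ for $\tau_*$.*

(iii) *Suppose that, almost surely, every point of the graph of $X$ is a limit of points of the graphs of $X_k$. Then the laws of $X_k$ converge to the law of $X$ in $\tau_A$.*

(iv) *The topology $\tau_U$ is that of weak convergence when $\mathcal C$ carries the metric $d_0(x,y)=\int_0^1\min\{1,|x(t)-y(t)|\}\,dt$.*

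(v) *Weakly compact sets are $\tau_A$-closed.*

By (iv), $\tau_U$ is the topology of Meyer and Zheng (1984). By (iii), for $K=1$ the Dirac measures at $\sin(kt)$ converge in $\tau_A$ to every law on the unit ball.

**Theorem 1.** *Assume (N). Let $\mathcal P$ be a model, $(\Theta,d)$ a separable metric space and $\theta:\mathcal P\to\Theta$ any map. The following are equivalent.*

(i) *Some estimator converges almost surely to $\theta(P)$ for every $P\in\mathcal P$ and every design of class $*$.*

(ii) *Some estimator converges in probability to $\theta(P)$ for every $P\in\mathcal P$ and every reference design of class $*$.*

(iii) *For every open $V\subset\Theta$, the set $\theta^{-1}(V)$ is $F_\sigma$ in $(\mathcal P,\tau_*)$.*

(iv) *For every $\epsilon>0$, the model is covered by countably many $\tau_*$-closed sets $F$ with $\operatorname{diam}\theta(F\cap\mathcal P)\le\epsilon$.*

*The estimator in (i) can be chosen with values in $\theta(\mathcal P)$.*

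We call such a functional **$*$-estimable**. The property depends neither on the error law nor on $m_n$ and $\eta_n$. In class I it suffices to require (ii) for deterministic designs, by dominated convergence. By Lemma 1(ii), every real $\tau_*$-semicontinuous functional is $*$-estimable.

**Theorem 2.** *Assume (N). Let $H_0,H_1\subset\mathfrak P$ be disjoint and let $0<\alpha<1$. Consider tests whose power tends to one for every $P\in H_1$ and every design of class $*$.*

(i) *There is such a test with rejection probability at most $\alpha$ for all $n$, all $P\in H_0$ and all designs of the class if and only if $H_1$ is disjoint from the $\tau_*$-closure of $H_0$.*

(ii) *There is such a test whose rejection probability has upper limit at most $\alpha$ for each $P\in H_0$ and each design of the class if and only if each hypothesis lies in an $F_\sigma$ set of $\tau_*$ that is disjoint from the other hypothesis.*

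*In both cases the test can be chosen to make only finitely many errors almost surely.*

In case (ii) we call the hypotheses **$*$-discernible**.

**Remark (exact observations).** Call a procedure *stable* if, for fixed times, the law of its output is weakly continuous in the values $X_i(T_{j,i})$. Under (N) every procedure is stable, because translation is continuous in $L^1$. Without errors, both theorems hold for stable procedures. Indeed, the necessity proofs use only stability, and for sufficiency one adds artificial Gaussian errors. Some restriction is needed. One exact observation reveals whether a deterministic constant curve is rational, although this functional violates Theorem 1(iii).

The first corollary shows that the plug-in principle can be restored by changing the estimator of the law.

**Corollary 1.** *The identity map into $(\mathfrak P,\tau_w)$ is A-estimable. If $\theta_1,\theta_2,\dots$ are $*$-estimable on $\mathcal P$, there is one estimator $\hat P_n\in\mathcal P$ such that $\hat P_n\to P$ weakly and $\theta_j(\hat P_n)\to\theta_j(P)$ for all $j$. This holds almost surely, for every $P\in\mathcal P$ and every design of class $*$.*

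Call $\theta$ *weakly $F_\sigma$-measurable* if Theorem 1(iii) holds with $\tau_w$. This is the Dembo–Peres condition for completely observed curves. We obtain

$$\text{weakly continuous}\Rightarrow\text{A-estimable}\Rightarrow\text{I-estimable}\Rightarrow\text{U-estimable}\Rightarrow\text{weakly }F_\sigma\text{-measurable}.\tag{1}$$

Sections 3 and 4 show that none of these implications can be reversed on $\mathfrak P$. Under a compactness condition, the last four properties agree.

**Corollary 2.** *Let $\mathcal P$ lie in a countable union of weakly compact sets. Then $\theta$ is A-estimable if and only if it is weakly $F_\sigma$-measurable. This applies to the model $\mathcal P_H$ of all laws with $\mathrm E\log(1+\|X\|_\gamma)<\infty$ for some unknown $\gamma\in(0,1]$, where $\|\cdot\|_\gamma$ is the Hölder norm.*

A method that relies only on the consistency of reconstructed curves cannot pass the first step of (1).

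**Proposition 1.** *Suppose an estimator computed from curves $\tilde X_1,\dots,\tilde X_n$ converges in probability to $\theta(P)$ whenever $X_n\sim P\in\mathcal P$, the pairs $(X_n,\tilde X_n)$ are independent, and $\|\tilde X_n-X_n\|\to0$ in probability. Then $\theta$ is weakly continuous on $\mathcal P$.*

*Proof.* Otherwise there are $P_k\to P$ weakly in $\mathcal P$ with $d(\theta(P_k),\theta(P))>2\epsilon$. Draw independent $\tilde X_n\sim P_k$ for $n_{k-1}<n\le n_k$, choosing the $n_k$ inductively. If the $k$th block continued forever, the sequence would be an admissible reconstruction of a sample from $P_k$. So we can choose $n_k$ such that the estimator at time $n_k$ is within $\epsilon$ of $\theta(P_k)$ with probability above $1/2$. By Skorokhod's representation, the whole sequence is an admissible reconstruction of a sample from $P$. This contradicts consistency. ∎

All our negative examples use the next lemma.

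**Lemma 2.** *Let $\mathcal A$ be a non-empty complete metric space and $a\mapsto P_a$ a weakly continuous map into $H_0$. Suppose that for every non-empty open $N\subset\mathcal A$, the $\tau_*$-closure of $\{P_a:a\in N\}$ meets $H_1$. Then $H_0$ and $H_1$ are not $*$-discernible.*

*Proof.* Let $H_0\subset\bigcup_jF_j$, where each $F_j$ is $\tau_*$-closed and hence weakly closed. By Baire's theorem, some $\{a:P_a\in F_j\}$ has non-empty interior. That $F_j$ meets $H_1$. ∎

Usually $H_0$ is weakly closed and $\mathcal A$ is the weak closure of a set $\mathcal A_0\subset H_0$, with the Prokhorov metric. It then suffices to check the following condition.

**(O)** For every $P\in\mathcal A_0$ and arbitrarily small $\epsilon>0$, there are $P_k\in\mathcal A_0$ within distance $\epsilon$ of $P$ that converge in $\tau_*$ to a member of $H_1$.

In Sections 3–5 we take $K=1$. For $k\ge2$ define the comb

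$$c_k(t)=\max\{0,\,1-k^2\operatorname{dist}(t,\mathbb Z/k)\}.$$

It equals one on a grid of spacing $1/k$. For $\zeta$ uniform on $[0,1]$ and any $t$,

$$\mathrm E\,c_k(t-\zeta)=1/k,\qquad \Pr(c_k(t-\zeta)\ne0)=2/k.\tag{2}$$

## 3. Application to the Mean Function

Nagy et al. (2016, Theorem 2) prove pointwise strong consistency of the average of interpolated curves under three conditions. These are continuity of $\mathrm E|X(t)|$, bounded second moments, and independence of the design. Their Examples 1–3 show how the average can fail without them. We show that the second condition is needed only by that estimator, whereas the first and third cannot be dropped from the resulting statement for any estimator.

Let $\mathcal P_c$ be the set of laws for which $t\mapsto\mathrm E|X(t)|$ is finite and continuous. Fix $t_0\in[0,1]$.

**Theorem 3.** *Assume (N).*

(i) *On $\mathcal P_c$, the mean function is I-estimable in the uniform norm.*

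(ii) *On $\mathcal P_c$, the value $\mathrm EX(t_0)$ is not A-estimable.*

(iii) *On $\{P:\sup_t\mathrm E|X(t)|\le1\}$, the value $\mathrm EX(t_0)$ is not U-estimable.*

*Proof of (i).* By Fatou's lemma, $\mathrm EX^+(t)$ and $\mathrm EX^-(t)$ are lower semicontinuous in $t$. Their sum is continuous, so both are continuous. For $M\in\mathbb N$ and a polynomial $f$ with rational coefficients, consider the laws satisfying

$$\sup_t\mathrm E[X^+(t)-f(t)]\le\epsilon,\qquad \sup_t\mathrm E[f(t)-\min\{X^+(t),M\}]\le\epsilon .$$

They form a $\tau_I$-closed set by Lemma 1(i), and on this set $\|\mathrm EX^+-f\|\le\epsilon$. By the theorems of Weierstrass and Dini, these sets cover $\mathcal P_c$. Intersect them with the corresponding sets for $X^-$ and apply Theorem 1(iv). ∎

The next two examples prove (ii) and (iii).

**Example 1.** Take a probability space carrying independent uniform variables $\zeta,\zeta'$. The non-negative random curves on it with a finite continuous mean form a complete space under the metric

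$$\mathrm E\min\{1,\|X-X'\|\}+\sup_t\mathrm E|X(t)-X'(t)| .$$

Let $\mathcal A$ be the closure of the set where $\sup_t\mathrm EX(t)<1/2$. For $X$ in that set put

$$X_k=X+\epsilon^{-1}\mathbb I[\zeta'<\epsilon]\,c_k(\cdot-\zeta).$$

By (2), $X_k$ is within $\epsilon+1/k$ of $X$, and it belongs to $\mathcal A$ for large $k$. By Lemma 1(iii), its law converges in $\tau_A$ to the law of $X+\epsilon^{-1}\mathbb I[\zeta'<\epsilon]$, whose mean is $\mathrm EX+1$. By Lemma 2, the hypotheses $\mathrm EX(t_0)\le1/2$ and $\mathrm EX(t_0)\ge1$ are not A-discernible within $\mathcal P_c$.

**Example 2.** Among the laws with $X\ge0$ and $\sup_t\mathrm EX(t)\le1$, define $H_0$ by $X(t_0)=0$ almost surely, and $H_1$ by $\mathrm EX(t_0)=1$. The set $H_0$ is weakly closed. Let $\mathcal A_0\subset H_0$ contain the laws under which $X$ vanishes on a non-random neighbourhood of $t_0$.

Given $P\in\mathcal A_0$, take a continuous $f$ supported in that neighbourhood with $0\le f\le1=f(t_0)$. Put $f_k(t)=f(t)\min\{1,(k|t-t_0|-1)^+\}$. The laws $(1-\epsilon)P+\epsilon\delta_{f_k/\epsilon}$ lie in $\mathcal A_0$ and are within $\epsilon$ of $P$. They converge in $\tau_U$ to $(1-\epsilon)P+\epsilon\delta_{f/\epsilon}\in H_1$. Thus (O) holds for class U.

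The indicator of $H_0$ is weakly upper semicontinuous on $\mathfrak P$. Hence the last implication in (1) is strict.

## 4. Application to Depth of Curves

Let $hD(u;Q)=\min\{Q(-\infty,u],Q[u,\infty)\}$ be the univariate halfspace depth, and let $P_t$ be the law of $X(t)$. Fix $x\in\mathcal C$. We consider

- the **halfregion depth** $HR(P)=\min\{\Pr(X\le x),\Pr(X\ge x)\}$ (López-Pintado and Romo, 2011);
- the **infimal depth** $ID(P)=\inf_t hD(x(t);P_t)$ (Mosler and Polyakova, 2012);
- the **integrated depth** $D(P)=\int_0^1hD(x(t);P_t)\,dt$ (cf. Fraiman and Muniz, 2001);
- the **band depth** $BD(P)=\Pr(\min\{X_1,X_2\}\le x\le\max\{X_1,X_2\})$ (López-Pintado and Romo, 2009).

Inequalities between curves are meant on all of $[0,1]$.

Sample versions of non-integrated depths cause difficulties even for complete curves (Gijbels and Nagy, 2015; Kuelbs and Zinn, 2015). Examples 4 and 5 of Nagy et al. (2016) show that sample integrated and infimal depths of interpolated curves can be inconsistent. The latter example uses a univariate depth equal to $1/2+hD$ for continuous marginals.

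**Theorem 4.** *Assume (N). In (i)–(iii) the model is $\mathfrak P$.*

(i) *$HR$ is A-estimable.*

(ii) *$ID$ is I-estimable, but not A-estimable.*

(iii) *$D$ and $BD$ are U-estimable. The depth $D$ is not I-estimable.*

(iv) *On $\mathcal P_H$ all four depths are A-estimable.*

No continuity of the marginals is required. The laws in both examples just mentioned belong to $\mathcal P_H$, so those failures are due to the estimator. On the full model, integrated depth is harder to estimate than infimal depth.

*Proof of the positive statements.* The functions $g_\pm(t,y)=\mathbb I[\pm(y-x(t))>0]$ are lower semicontinuous, and

$$HR=1-\max\{\Phi^A_{g_+},\Phi^A_{g_-}\},\qquad ID=1-\max\{\Phi^I_{g_+},\Phi^I_{g_-}\}.$$

So $HR$ is upper semicontinuous for $\tau_A$, and $ID$ for $\tau_I$.

The pairs of curves whose band contains $x$ form a $d_0$-closed set. By Lemma 1(iv) and the portmanteau theorem, $BD$ is $\tau_U$-upper semicontinuous.

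Let $P_k\to P$ in $\tau_U$. Skorokhod's representation gives versions with $\mathrm E\,d_0(X_k,X)\to0$. Every subsequence thus has a further subsequence along which

$$X_k(t)\to X(t)\text{ in probability for almost every }t.\tag{3}$$

Since $hD(u;\cdot)$ is weakly upper semicontinuous, Fatou's lemma shows that $D$ is $\tau_U$-upper semicontinuous.

Theorem 1 now gives the positive parts of (i)–(iii). All four depths are weakly upper semicontinuous, so Corollary 2 gives (iv). ∎

The depth $HR$ vanishes at the Dirac measure of $x+k^{-1}\sin(2\pi t)$ and equals one at $\delta_x$. Hence the first implication in (1) is strict. The next two examples prove the negative statements, and with them the strictness of the middle implications. Fix $0<\beta<1/2$.

**Example 3.** Let $H_0=\{ID\ge1-\beta\}$, $H_1=\{ID\le\beta\}$ and $\mathcal A_0=\{ID>1-\beta\}$. The set $H_0$ is weakly closed, and $\delta_x\in\mathcal A_0$.

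For $X\sim P\in\mathcal A_0$, let $P_k$ be the law of $X+\epsilon c_k(\cdot-\zeta)$. By (2), $ID(P_k)\ge ID(P)-2/k$, so eventually $P_k\in\mathcal A_0$. By Lemma 1(iii), $P_k$ converges in $\tau_A$ to the law of $X+\epsilon$. This law lies in $H_1$, because

$$\Pr(X(t)+\epsilon\le x(t))\le\Pr(X(t)<x(t))<\beta .$$

Thus (O) holds. Under arbitrary designs, an infimal depth near one cannot even be discerned from a depth near zero.

**Example 4.** Let $H_0=\{D\ge1-\beta\}$, which is weakly closed, and $H_1=\{D=0\}$. With $\lambda$ denoting Lebesgue measure, $D(\delta_f)=\lambda\{f=x\}$. Let $\mathcal A_0$ contain the $\delta_f$ with $\lambda\{f=x\}>1-\beta$.

For such $f$, the measures $\delta_{f+\epsilon c_k}$ eventually lie in $\mathcal A_0$. They converge to $\delta_{f+\epsilon}$ in $\tau_A$. They also converge in $\tau_I$, since $\Phi^A_g=\Phi^I_g$ on Dirac measures. For all but countably many $\epsilon$ we have $\lambda\{f+\epsilon=x\}=0$. Thus (O) holds for class I.

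## 5. Application to Hypothesis Testing

Call a hypothesis **$*$-testable** if it has a test as in Theorem 2(i) against its complement in the model.

**Theorem 5.** *Assume (N).*

(i) *In $\mathfrak P$, the hypothesis that $X$ is almost surely non-decreasing is A-testable.*

(ii) *Among laws with $\|X\|\le1$, the hypothesis $\mathrm EX\equiv0$ is I-testable. It is not A-discernible from its complement.*

(iii) *In $\mathfrak P$, the hypothesis that $X$ is Gaussian (possibly degenerate) is U-testable. It is not I-discernible from its complement. The same holds for the hypothesis that $X$ lies almost surely in some affine subspace of dimension at most a given $d$.*

The negative statements exclude even consistent tests whose level is only pointwise asymptotic.

*Proof.* (i) The hypothesis is $\{\Phi_g^A\le0\}$ for the lower semicontinuous function $g=\mathbb I[t_1<t_2,\ y_1>y_2]$. It is therefore $\tau_A$-closed.

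(ii) Let $g(t,y)$ be $y$ truncated to $[-1,1]$. Within the model, the hypothesis is $\{\Phi^I_g\le0,\ \Phi^I_{-g}\le0\}$, which is $\tau_I$-closed.

For the negative part, let $\mathcal A_0$ contain the centred laws carried by a ball of radius less than one about the origin. Let $\xi$ be an independent symmetric sign. For small $\epsilon$, the laws of $X+\epsilon\xi\sin(kt)$ remain in $\mathcal A_0$. By Lemma 1(iii) they converge in $\tau_A$ to the law of $X+\epsilon$. This gives (O).

(iii) The Gaussian laws are $\tau_U$-closed, by (3) and continuity of the paths. A law has dimension at most $d$ exactly when $d+2$ independent copies are almost surely affinely dependent. Affinely dependent tuples form a $d_0$-closed set, as one sees by normalizing the coefficients of the dependence. So this hypothesis is $\tau_U$-closed too.

Let $\mathcal A_0=H_0$ be either hypothesis. For $X\sim P\in H_0$, the law $P_k$ of $X+\epsilon\sin(kt)$ lies in $H_0$. Given $t\in[0,1]^r$ and $u\in[-\epsilon,\epsilon]^r$, choose $t^k\to t$ with $\epsilon\sin(kt^k_j)=u_j$ for all $j$ and all large $k$. For bounded continuous $g$ this shows that

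$$\liminf_k\Phi^I_g(P_k)\ge\sup_{t,u}\mathrm E\,g(t,X(t)+u).$$

Hence $P_k$ converges in $\tau_I$ to the law of $X+Z$, for every curve $Z$ independent of $X$ with $\|Z\|\le\epsilon$.

If $Z\equiv\epsilon\xi$, the characteristic function of $X(0)+Z(0)$ has zeros, so $X+Z$ is not Gaussian. If $Z$ takes $d+2$ affinely independent values, $X+Z$ has dimension above $d$. In both cases (O) holds. ∎

Our results concern the existence of procedures valid throughout a class of designs. They give no rates, and they do not characterize what is possible under one particular deterministic array.

## Appendix: Proofs

### A.1. Proof of Lemma 1

(i) Let $\mathcal G_0$ be a countable family that is uniformly dense, for each $r$, in the non-negative continuous functions with compact support. Let $\tau'$ be generated by the sets $\{\Phi^*_g>a\}$ with $g\in\mathcal G_0$ and $a\in\mathbb Q$.

The map $g\mapsto\Phi_g^*$ is 1-Lipschitz for the uniform norm. It commutes with increasing limits and with the addition of constants. Every non-negative lower semicontinuous function is an increasing limit of non-negative continuous functions with compact support. So $\Phi^*_g$ is $\tau'$-lower semicontinuous for all $g$ in the statement. In particular $\tau'=\tau_*$.

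Let $B\subset[0,1]^r$ be a *box*, meaning a product of non-degenerate closed intervals. For bounded continuous $g$ put

$$\Phi^A_{g,B}(P)=\mathrm E\max_{t\in B}g(t,X(t)),\qquad \Phi^I_{g,B}(P)=\max_{t\in B}\mathrm E\,g(t,X(t)).\tag{4}$$

These maps are lower semicontinuous for $\tau_A$ and $\tau_I$ respectively. Indeed, we may assume $g\ge0$. By continuity of the paths they then equal $\Phi^*_{g'}$, where $g'=g\,\mathbb I[t\in\operatorname{int}B]$.

(ii) We have $\Phi^A_g=\sup_p\Phi^I_{g_p}$, where $g_p=\max_{a\le p}g(t^a,y^a)$. Also $\Phi^I_g=\sup_w\Phi^U_{wg}$, where $w$ ranges over continuous probability densities on $[0,1]^r$. Finally, $\Phi_g^U$ is weakly continuous. This proves the inclusions.

The $F_\sigma$ sets are closed under finite intersections and countable unions, so it remains to treat $\{\Phi^*_g>a\}$. It suffices to write $\Phi^*_g$ as a countable supremum of upper semicontinuous maps.

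In class U, the map $\Phi^U_g=-\Phi^U_{-g}$ is continuous. In class I, $\Phi^I_g=\sup_B(-\Phi^I_{-g,B})$ over rational boxes $B$. In class A, $\Phi_g^A$ is the supremum, over finite lists of rational boxes, of

$$\mathrm E\max_{a\le p}\min_{t\in B_a}g(t,X(t))=-\Phi^A_{-g_p,\,B_1\times\dots\times B_p}(P).$$

(iii) Almost surely $\liminf_k\sup_tg(t,X_k(t))\ge\sup_tg(t,X(t))$. Apply Fatou's lemma.

(iv) For bounded continuous $g$, the map $\Phi^U_g$ is the expectation of a bounded $d_0$-continuous function. This gives one direction.

Conversely, let $E$ be the product of $[0,1]$ with the one-point compactification of $\mathbb R^K$. Let $\mu_x$ be the image of Lebesgue measure under $t\mapsto(t,x(t))$. The map $x\mapsto\mu_x$ embeds $(\mathcal C,d_0)$ homeomorphically in the compact space of probability measures on $E$. For continuity of the inverse at $x$, integrate $\min\{1,|y-x(t)|\}$.

For continuous $g_j$ on $E$, the moment $\mathrm E\prod_{j\le r}\int g_j\,d\mu_X$ has the form $\Phi^U_g(P)$. By the Stone–Weierstrass theorem, convergence in $\tau_U$ implies convergence in law of $\mu_X$, and hence of $X$ for $d_0$. Both topologies have countable bases, so they coincide.

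(v) By (i) it suffices to consider sequences. Let $P_k$ lie in a weakly compact set and converge to $P$ in $\tau_A$. A subsequence converges weakly to some $Q$ in that set. Since $\Phi^A_g$ is weakly continuous, $\Phi_g^A(Q)\ge\Phi^A_g(P)$ for all bounded continuous $g$.

Take $g(t,y)=\psi(y)-L|t-s|$ and let $L\to\infty$. This gives $\mathrm E_Q\psi(X(s))\ge\mathrm E_P\psi(X(s))$ for all $s\in[0,1]^r$ and all bounded continuous $\psi$. Replacing $\psi$ by $-\psi$ gives equality, so $P=Q$. ∎

### A.2. Tests for closed sets

For a function $S$ of one record, let $\bar S_n$ be its average over the first $n$ records.

**Lemma 3.** *For each $g\in\mathcal G_0$ and each class $*$, there is a countable family of bounded Borel functions $S$, with constants $c_S>0$, that has the following properties.*

(a) *For all $P$, all designs of the class, all $n$ and all $u>0$,*
$$\Pr(\bar S_n>\Phi^*_g(P)+u)\le2\exp(-c_Snu^2).$$

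(b) *If $\Phi^*_g(P)>a$, then some $S$ satisfies $\liminf_n\bar S_n>a$ almost surely under every design of the class.*

*Proof.* For $h\in C_0([0,1]^r\times\mathbb R^{Kr})$ put $\bar h(t,y)=\mathrm E\,h(t,y+\varepsilon)$, where $\varepsilon$ consists of $r$ independent errors. The functions $\bar h$ are dense in $C_0$. Indeed, a finite signed measure annihilating all of them has zero convolution with the law of $(0,\varepsilon)$. By (N), its Fourier transform vanishes on a dense set, so the measure is zero.

For each rational $\delta>0$ fix $h$ with $\sup|\bar h-g|\le\delta$, and let $M=\sup|h|$.

*Class U.* Let $S$ be the value of $h$ at the first $r$ observations, minus $\delta$. Put $S=0$ if there are fewer than $r$ observations. The summands are independent, with means at most $\Phi^U_g(P)$. Eventually the means are at least $\Phi^U_g(P)-2\delta$. Hoeffding's inequality and the Borel–Cantelli lemma give (a) and (b).

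*Classes A and I.* Choose integers $p,q$ and rational points $s^1,\dots,s^p\in[0,1]^r$. In class I only $p=1$ is used. Put $S=0$ if the record has fewer than $pqr$ observations.

Otherwise, run through the triples $(l,b,j)$ with $l\le p$, $b\le q$, $j\le r$ in a fixed order. Assign to each triple the unused observation whose time is nearest to $s^l_j$, breaking ties by index. This yields disjoint $r$-tuples $(T^{lb},Y^{lb})$, selected from the times alone. Put

$$S=\max_{l\le p}\frac1q\sum_{b\le q}h(T^{lb},Y^{lb})-\delta-M\sqrt{p/q}.$$

Condition on all curves and all times. Each of the $p$ averages has variance at most $M^2/q$. So the expected maximum of their absolute deviations from their means is at most $M\sqrt{p/q}$. Therefore

$$R-2\delta-M\sqrt{p/q}\le\mathrm E[S\mid\text{curves, times}]\le R,\qquad R=\max_{l\le p}\frac1q\sum_{b\le q}g(T^{lb},X(T^{lb})).\tag{5}$$

In class A, the conditional mean for record $i$ is thus at most $\sup_tg(t,X_i(t))$. This includes short records, because $g\ge0$. These bounds are independent and identically distributed, with mean $\Phi^A_g(P)$. The records are conditionally independent. Two applications of Hoeffding's inequality give (a).

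In class I, condition on the times only. The summands are then independent, and by (5) with $p=1$ their means are at most $\Phi^I_g(P)$. Again (a) follows.

For (b), Hoeffding's inequality shows that $\bar S_n$ minus its conditional mean given curves and times tends to zero almost surely. Fix $\eta>0$. By (D), almost surely all but finitely many records have enough observations and satisfy $|T^{lb}-s^l|\le\eta$ for all $l,b$. For these records,

$$R\ge\max_l\min_{|t-s^l|\le\eta}g(t,X_i(t)).$$

Apply the strong law and let $\eta\downarrow0$. Almost surely,

$$\liminf_n\bar S_n\ge\mathrm E\max_{l\le p}g(s^l,X(s^l))-2\delta-M\sqrt{p/q}.$$

Choose the points $s^l$, then $\delta$, then $q$, so that the right side exceeds $a$. ∎

**Lemma 4.** *Let $F$ be $\tau_*$-closed and $0<\alpha<1$. There is a test with the following properties under every design of class $*$. If $P\in F$, it rejects at time $n$ with probability at most $\alpha/(2n^2)$. If $P\notin F$, it almost surely rejects for all large $n$.*

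*Proof.* The complement of $F$ is a countable union of sets $\bigcap_{l\le L}\{\Phi^*_{g_l}>a_l\}$ with $g_l\in\mathcal G_0$. A *certificate* is one of these sets together with a function $S^l$ from Lemma 3 for each $g_l$. Number the certificates by $j=1,2,\dots$

Choose $u_{n,j}>0$, tending to zero for fixed $j$, such that the bound in Lemma 3(a) is at most $\alpha2^{-j}/(2n^2)$ for every function in certificate $j$. Reject at time $n$ if some certificate $j\le n$ satisfies $\bar S^l_n>a_l+u_{n,j}$ for all its $l$.

If $P\in F$, every certificate has an $l$ with $\Phi^*_{g_l}(P)\le a_l$. A union bound gives the first claim. If $P\notin F$, Lemma 3(b) provides a certificate that succeeds for all large $n$. ∎

By the Borel–Cantelli lemma, this test makes finitely many errors almost surely.

### A.3. The converse

The next proposition needs only stability, so the errors may be absent.

**Proposition 2.** *Let $\varphi_n$ be stable $[0,1]$-valued statistics of the first $n$ records, and let $c\in\mathbb R$. All designs below are reference designs of class $*$.*

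(a) *There is an $F_\sigma$ set $\mathcal S$ of $\tau_*$ that contains every $P$ for which $\liminf_n\mathrm E\varphi_n>c$ under all designs. Every $P\in\mathcal S$ satisfies $\liminf_n\mathrm E\varphi_n\ge c$ under some design.*

(b) *There is a $\tau_*$-open set $\mathcal O$ that contains every $P$ for which $\sup_n\mathrm E\varphi_n>c$ under all designs. Every $P\in\mathcal O$ satisfies $\sup_n\mathrm E\varphi_n>c$ under some design.*

*Proof.* Let $h_n(t,y)$ be the expectation of $\varphi_n$ when the first $n$ records have times $t$ and error-free values $y\in\mathbb R^{d_n}$, where $d_n=K(m_1+\dots+m_n)$. This function is Borel in $t$ and continuous in $y$.

Give $C(\mathbb R^{d_n})$ the topology of locally uniform convergence. It is a Polish space whose Borel sets are generated by the evaluations. Hence

$$t\mapsto h_n(t,\cdot)\ \text{ is a Borel map into }C(\mathbb R^{d_n}).\tag{6}$$

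*Class U.* By Lusin's theorem, the map (6) is continuous on a compact set of times of Lebesgue measure above $1-\delta$. By Tietze's theorem, $h_n$ agrees for those times with a jointly continuous $[0,1]$-valued function. Replacing $h_n$ by that function changes $\mathrm E_P\varphi_n$ by at most $\delta$, for every $P$.

The joint law of the times and error-free values is weakly continuous in $P$ for $\tau_U$. So $P\mapsto\mathrm E_P\varphi_n$ is $\tau_U$-continuous. Take

$$\mathcal S=\bigcup_N\bigcap_{n\ge N}\{P:\mathrm E_P\varphi_n\ge c\},\qquad\mathcal O=\bigcup_n\{P:\mathrm E_P\varphi_n>c\}.$$

*Classes A and I.* Let $\mathcal Z$ be the Polish space of sequences $z=(z_n)$, where $z_n$ is a probability measure on $Q_n\times\mathbb R^{Km_n}$. It carries the product of the weak topologies.

Let $Z_n(P)$ be the set of laws of $(T,X(T))$ with $X\sim P$ and $T\in Q_n$. In class I we require $T$ to be independent of $X$. The admissible laws of $(X,T)$ form a tight, closed, convex set. Hence $Z_n(P)$ is non-empty, compact and convex.

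Put $Z(P)=\prod_nZ_n(P)$. Every $z\in Z(P)$ arises from $P$ and a reference design, and under that design

$$\mathrm E\varphi_n=e_n(z):=\int h_n\,d(z_1\otimes\dots\otimes z_n).$$

*Step 1. For open $W\subset\mathcal Z$, the set $\mathcal O(W)=\{P:Z(P)\cap W\ne\emptyset\}$ is $\tau_*$-open.*

For bounded continuous $g$,

$$\max_{z_n\in Z_n(P)}\int g\,dz_n=\Phi^*_{g,Q_n}(P).\tag{7}$$

In class I this is immediate. In class A, let $T$ maximize $g(t,X(t))$ over a finite subset of $Q_n$, and let the subset increase to a dense set.

Take $z^0\in Z(P)\cap W$. The set $W$ contains a set of the form

$$\{z:|v_n(z_n)-v_n(z^0_n)|<\delta\text{ for all }n\le N\},$$

where $v_n(z_n)=\int\mathbf g_n\,dz_n$ for a finite vector $\mathbf g_n$ of bounded continuous functions. By (7) and the separation theorem for convex sets,

$$\operatorname{dist}\big(v_n(z_n^0),\,v_n(Z_n(P'))\big)=\max_{|u|\le1}\big\{u\cdot v_n(z^0_n)-\Phi^*_{u\cdot\mathbf g_n,Q_n}(P')\big\}.$$

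The expression in braces is upper semicontinuous in $P'$, because the maps (4) are lower semicontinuous. It is also Lipschitz in $u$, uniformly in $P'$. The maximum is thus a uniform limit of finite maxima of upper semicontinuous maps, and so is upper semicontinuous.

It vanishes at $P'=P$. Hence all $N$ distances are below $\delta$ on a neighbourhood of $P$. Since $Z(P')$ is a product, this neighbourhood lies in $\mathcal O(W)$.

*Step 2. There is a $G_\delta$ set $\mathcal Z^\circ\subset\mathcal Z$ such that every $e_n$ restricted to $\mathcal Z^\circ$ is continuous, and $Z^\circ(P)=Z(P)\cap\mathcal Z^\circ$ is dense in $Z(P)$ for every $P$.*

A Borel map between Polish spaces has a continuous restriction to some dense $G_\delta$ set (Kechris, 1995, Theorem 8.38). Let $G_n\subset Q_1\times\dots\times Q_n$ be such a set for (6). Then $h_n$ restricted to $G_n\times\mathbb R^{d_n}$ is continuous. Define

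$$\mathcal Z^\circ=\{z:(z_1\otimes\dots\otimes z_n)(G_n\times\mathbb R^{d_n})=1\text{ for all }n\}.$$

The mass of an open set is lower semicontinuous in the measure, so $\mathcal Z^\circ$ is $G_\delta$. If weakly convergent measures and their limit are carried by one Borel set, they converge weakly on that set. This gives the continuity of $e_n$ on $\mathcal Z^\circ$.

For density, let $z\in Z(P)$ arise from pairs $(X_n,T_n)$. Replace each $T_n$ by a nearby function of $T_n$ with finitely many values $t_{n,1},\dots,t_{n,p_n}\in Q_n$. Consider the requirements

$$(t_{1,a_1},\dots,t_{n,a_n})\in G_n\qquad\text{for all }n\text{ and all }a_1,\dots,a_n .$$

There are countably many of them. Each defines a dense $G_\delta$ subset of $\prod_nQ_n^{p_n}$, since it is the preimage of $G_n$ under a coordinate projection. By Baire's theorem, arbitrarily small changes of the values satisfy all the requirements.

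The resulting design is in the same class and gives a point of $Z^\circ(P)$. By continuity of the paths, this point can be made arbitrarily close to $z$.

*Step 3. Construction of $\mathcal S$ and $\mathcal O$.*

Let $W$ range over a countable base of $\mathcal Z$, and $N$ over $\mathbb N$. By Step 2 there is an open set $W_N\subset W$ with

$$W_N\cap\mathcal Z^\circ=\{z\in W\cap\mathcal Z^\circ:e_n(z)<c\text{ for some }n\ge N\}.$$

Put

$$\mathcal S=\bigcup_{W,N}\big(\mathcal O(W)\setminus\mathcal O(W_N)\big).$$

This set is $F_\sigma$ by Step 1 and Lemma 1(ii).

Suppose $\liminf_ne_n>c$ on $Z(P)$. The non-empty Polish space $Z^\circ(P)$ is then covered by the relatively closed sets $\{e_n\ge c\text{ for all }n\ge N\}$. By Baire's theorem, one of them contains a non-empty set $Z^\circ(P)\cap W$. So $Z^\circ(P)$ misses $W_N$, and by density so does $Z(P)$. Hence $P\in\mathcal S$.

Conversely, let $P\in\mathcal O(W)\setminus\mathcal O(W_N)$. By density there is $z\in Z^\circ(P)\cap W$. Since $z\notin W_N$, we have $e_n(z)\ge c$ for all $n\ge N$. This proves (a).

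For (b), take an open $W'$ with $W'\cap\mathcal Z^\circ=\{z\in\mathcal Z^\circ:\sup_ne_n(z)>c\}$, and put $\mathcal O=\mathcal O(W')$. Both claims follow from the density of $Z^\circ(P)$ in $Z(P)$. ∎

### A.4. Proof of Theorem 1

The implication (i)⇒(ii) is trivial.

(ii)⇒(iii). Let $V\ne\Theta$ be open, and put $\psi_l=\min\{1,\,l\operatorname{dist}(\cdot,\Theta\setminus V)\}$. Apply Proposition 2(a) to $\varphi_n=\psi_l(\hat\theta_n)$ with $c=1/2$. For $P\in\mathcal P$ we have $\mathrm E\varphi_n\to\psi_l(\theta(P))$ under all reference designs. The resulting set $\mathcal S_l$ therefore satisfies

$$\{\psi_l\circ\theta>1/2\}\subset\mathcal S_l\cap\mathcal P\subset\{\psi_l\circ\theta\ge1/2\}.$$

Hence $\theta^{-1}(V)=\mathcal P\cap\bigcup_l\mathcal S_l$.

(iii)⇒(iv). Cover $\Theta$ by countably many open balls of radius $\epsilon/2$ and decompose their preimages.

(iv)⇒(i). For each $k$, list closed sets $F_{k,1},F_{k,2},\dots$ as in (iv) with $\epsilon=2^{-k}$, all meeting $\mathcal P$. Choose $\vartheta_{k,j}\in\theta(F_{k,j}\cap\mathcal P)$. Test each $F_{k,j}$ by Lemma 4.

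Let $j_n(k)$ be the least $j\le n$ for which $F_{k,j}$ is not rejected at time $n$, or $n$ if there is none. Put $\vartheta_n(k)=\vartheta_{k,j_n(k)}$. For fixed $k$, almost surely $j_n(k)$ eventually equals the least $j$ with $P\in F_{k,j}$. From then on, $d(\vartheta_n(k),\theta(P))\le2^{-k}$.

Let $k_n$ be the largest $k\le n$ such that

$$d(\vartheta_n(l),\vartheta_n(k))\le2^{1-l}\quad\text{for all }l\le k,$$

and put $\hat\theta_n=\vartheta_n(k_n)$. Every fixed index $k$ eventually satisfies this condition. Then $k_n\ge k$, and so $d(\hat\theta_n,\theta(P))\le3\cdot2^{-k}$. Thus $\hat\theta_n\to\theta(P)$ almost surely. ∎

### A.5. Proof of Theorem 2

(i) For sufficiency, apply Lemma 4 to the closure of $H_0$. For necessity, apply Proposition 2(b) to the test with $c=\alpha$. This gives an open set that contains $H_1$ and is disjoint from $H_0$.

(ii) For sufficiency, apply Theorem 1 to the indicator of $H_1$ on the model $H_0\cup H_1$. For necessity, apply Proposition 2(a) to the test $\varphi_n$ with $\alpha<c<1$. This gives an $F_\sigma$ set that contains $H_1$ and misses $H_0$. Applying it to $1-\varphi_n$ with $0<c<1-\alpha$ gives one that contains $H_0$ and misses $H_1$. ∎

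### A.6. Proofs of the corollaries

*Corollary 1.* Consider exact observations under a reference design. The linear interpolant of $X_n$ differs from $X_n$ by at most the modulus of continuity of $X_n$ at $2/m_n$. So the empirical measure of the interpolants converges weakly to $P$ almost surely, as in Nagy et al. (2016, Theorem 1).

This estimator is stable. The proof of (ii)⇒(iii) therefore shows that weakly open sets are $F_\sigma$ for $\tau_A$. By Theorem 1, the identity is A-estimable under (N).

The map $P\mapsto(P,\theta_1(P),\theta_2(P),\dots)$ is then $*$-estimable in the product topology. By Theorem 1 it has a strongly consistent estimator with values in its range. Take the first coordinate as $\hat P_n$. ∎

*Corollary 2.* Let $\mathcal P\subset\bigcup_j\mathcal K_j$, with each $\mathcal K_j$ weakly compact. If $F$ is weakly closed, each $F\cap\mathcal K_j$ is $\tau_A$-closed by Lemma 1(v). So $\tau_A$ and $\tau_w$ have the same $F_\sigma$ subsets of $\mathcal P$, and Theorem 1 applies.

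The model $\mathcal P_H$ is the union of the sets $\{P:\mathrm E\log(1+\|X\|_{1/j})\le j\}$. Each is tight, by Markov's inequality and the Arzelà–Ascoli theorem, and so has weakly compact closure. ∎
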